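\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand*{\le}{\leqslant}
\renewcommand*{\ge}{\geqslant}

\title{Core Stability and Party Monotonicity in Approval-Based Apportionment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approval-based apportionment, voters approve parties and a rule divides $k$ seats among the $m$ parties. A core-stable division always exists. We show that no rule can always select one and also guarantee that a party keeps its seats when it gains approvals. There are ballot profiles in which, for all sufficiently large $k$, \emph{every} core-stable rule reduces a party from about two thirds of the seats to about one third after an arbitrarily small fraction of the voters add it to their ballots. The same holds for portioning, where the seats are divisible. The factor of two is optimal: Nash portioning never takes more than half of such a party's share, and neither does Proportional Approval Voting, up to an additive term independent of $k$. Monotonicity is also incompatible with average fair share. On the positive side, there is a monotone portioning method that approximates the core within a factor of $2m/(m-1)$, whereas the previous guarantee was logarithmic in the number of voters. For $k>m$, there is a monotone seat allocation rule with factor $3k/(k-m)$. Finally, a polynomial-time monotone rule satisfies extended justified representation for all $k$.
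\end{abstract}

\section{Introduction}

An electoral system should not punish a party for winning over voters. If it does, a party may have reason to ask some of its sympathizers to withhold their support. When every voter chooses a single party, this danger is easy to avoid. The D'Hondt method, for example, gives each party at least its proportional number of seats, rounded down, and a party never loses a seat when a voter switches to it \citep{BY82}.

\citet{BGPSW} developed the theory of \emph{party-approval elections}, in which a voter may support any number of parties. They showed that very strong forms of proportionality are attainable in this setting. Proportional Approval Voting (PAV) always returns a committee in the \emph{core}: no group of voters can use its proportional share of the seats to make all of its members better off. A second rule, which composes majoritarian portioning with D'Hondt, satisfies \emph{extended justified representation} (EJR) and behaves monotonically in the number of seats. In their concluding discussion, they raise the question of whether strong representation guarantees can also be reconciled with monotonicity in the voters' support.

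We study this question for the notion of support monotonicity that is native to party-approval elections. A rule is \emph{party monotone} if a party never loses seats when some voters add it to their ballots and nothing else changes. The axiom seems undemanding. It constrains only the party that gained, it is satisfied even by ignoring the new approvals, and the core typically contains many committees to choose from.

Nevertheless, no core-stable rule is party monotone. The core can force a party that gains approvals to give up almost half of its seats, amounting to nearly a third of the legislature. We also show that, for large committees, the core cannot force a larger loss. This second fact allows us to construct rules that are exactly monotone and approximate the core within a constant factor.

\subsection{Related Work}

\citet{MO15} and \citet{CMS19} considered party monotonicity and found that the methods of Phragm\'en and of Enestr\"om and Phragm\'en violate it. \citet{DDEIL23} proved an impossibility theorem for party-approval elections that concerns strategyproofness. \citet{GY26} related the proportionality axioms of this setting to one another and to their limits for large committees. Core-stable committees have recently been shown to exist even when voters approve individual candidates \citep{BGP26}.

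The closest work is on \emph{portioning}, also called fair mixing or budget division, where a divisible resource takes the place of the seats \citep{BMS05}. Nash portioning satisfies core stability and \emph{average fair share} \citep{FGM16,ABM19}, but it is not monotone \citep{BBPS21}. This led \citet{ALLSV24} to search for monotone methods that approximate the two axioms. They showed that majoritarian portioning \citep{SG19} is monotone, approximates average fair share within a factor of $2$, and approximates the core within $\Theta(\log n)$, where $n$ is the number of voters. To our knowledge, the literature has neither excluded a monotone method that satisfies one of these axioms exactly, nor provided a monotone method with a constant core approximation. A factor of $2$ also arises in the work of \citet{ALV26}, where it measures a manipulating voter's gain in utility.

Our main theorem is similar in spirit to the result of \citet{Young85} that no core-selecting solution for transferable-utility games is coalitionally monotonic. That result concerns players' payoffs when the worth of a single coalition grows. In our setting the parties are not players, and one new approval changes the options of many coalitions at once. Our construction draws instead on the idea that competition among many small agents shrinks the core \citep{DS63}, and that two identical large agents can compete as small ones do \citep{Shit73}.

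\subsection{Relation to Other Settings}

Portioning is the limit of approval-based apportionment as the number of seats grows \citep{GY26}, and we treat the two settings side by side. Party-approval elections are also a special case of candidate-approval elections, obtained by replacing every party with many identical candidates. Party monotonicity, however, differs from the support monotonicity axioms that \citet{SF19} formulate for candidates. Their axioms add approvals for elected candidates only, whereas approving a party means approving its unelected candidates too. We make no claim about the candidate-level axioms.

\subsection{Contributions}

First, we show that core stability and party monotonicity are incompatible (Theorem~\ref{thm:main}). We construct two profiles that differ only in that a small fraction of the voters add a party $p$ to their ballots. Every core-stable portioning gives $p$ a share of about $2/3$ in the first profile and at most about $1/3$ in the second. The same holds for committees of every sufficiently large size, and for the core relaxed by some constant factor greater than $1$. This construction uses many parties. A separate example with eight parties shows that average fair share is incompatible with party monotonicity as well (Theorem~\ref{thm:afs}).

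Second, we show that the factor of two is exact. A party that gains approvals keeps at least half of its share under Nash portioning (Theorem~\ref{thm:nash}). Under PAV it keeps half of its seats, up to an additive term that does not depend on the committee size (Theorem~\ref{thm:pav}).

Third, we construct monotone rules. For $m\ge2$ parties, we give a monotone portioning method that approximates both the core and average fair share within $2m/(m-1)$. For $k>m$ seats, we give a monotone party-approval rule that approximates the core within $3k/(k-m)$ (Theorem~\ref{thm:approx}). We do not know whether these two rules can be computed efficiently. Finally, EJR is compatible with party monotonicity for all committee sizes, by a polynomial-time rule (Theorem~\ref{thm:ejr}).

\section{The Model}

There is a set $N$ of $n$ voters and a set $P$ of $m$ parties. A \emph{profile} $A$ specifies a nonempty ballot $A_i\subseteq P$ for each voter $i$. We write $N_c=\{i\in N: c\in A_i\}$ for the supporters of party~$c$. For a vector $y\in\mathbb R_{\ge0}^P$, let $|y|=\sum_{c\in P}y(c)$ and $u_i(y)=\sum_{c\in A_i}y(c)$. Utilities with respect to a second profile $A'$ are written $u_i'$.

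A \emph{committee} of size $k$ is a nonnegative integer vector $W$ with $|W|=k$, and a \emph{portioning} is a nonnegative vector $x$ with $|x|=1$. A \emph{party-approval rule} maps each election $(N,P,A,k)$ to a committee of size $k$. A \emph{portioning method} maps each triple $(N,P,A)$ to a portioning. We usually suppress $N$, $P$, and $k$.

\begin{definition}
A profile $A'$ is a \emph{$p$-improvement} of $A$ if it arises by adding party $p$ to the ballots of a nonempty set $D\subseteq N\setminus N_p$ of voters. A party-approval rule or portioning method $f$ is \emph{party monotone}, or simply \emph{monotone}, if $f(A')(p)\ge f(A)(p)$ for every party $p$ and every $p$-improvement $A'$ of a profile $A$.
\end{definition}

Since approvals can be added one at a time, it makes no difference to require this only for $|D|=1$. The \emph{quota} of a group $S\subseteq N$ is $q(S)=\lfloor k|S|/n\rfloor$. A nonempty group is \emph{cohesive} if $S\subseteq N_c$ for some party $c$. In the following, $\alpha\ge1$.

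\begin{definition}
A committee $W$ is in the \emph{$\alpha$-core} if there is no nonempty $S\subseteq N$ and committee $T$ with $|T|\le q(S)$ such that $u_i(T)>\alpha u_i(W)$ for all $i\in S$. A portioning $x$ is in the \emph{$\alpha$-core} if there is no nonempty $S\subseteq N$ and $y\in\mathbb R^P_{\ge0}$ with $|y|\le|S|/n$ such that $u_i(y)>\alpha u_i(x)$ for all $i\in S$. Outcomes in the $1$-core are \emph{core stable}.\footnote{Some authors let a group block if all of these inequalities hold weakly and one holds strictly. This shrinks the core, so our negative results remain valid. So do our positive results, because the proof of Lemma~\ref{lem:fair} covers this variant.}
\end{definition}

\begin{definition}
A committee $W$ satisfies \emph{EJR} if every cohesive group $S$ has a member $i$ with $u_i(W)\ge q(S)$. A portioning $x$ satisfies \emph{$\alpha$-average fair share} if every cohesive group $S$ has average utility at least $|S|/(\alpha n)$. We omit $\alpha$ when it equals $1$.
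\end{definition}

For committees, EJR and the core go back to \citet{ABC17}. Our core guarantees all come from one standard condition. Call a portioning $x$ \emph{$\alpha$-fair} if it gives all voters positive utility and
\[
\sum_{i\in N_c}\frac1{u_i(x)}\le\alpha n\qquad\text{for all }c\in P.
\]
Multiplying by $y(c)$ and summing over $c$ shows that an $\alpha$-fair portioning satisfies
\begin{equation}\label{eq:vi}
\sum_{i\in N}\frac{u_i(y)}{u_i(x)}\le\alpha n|y|\qquad\text{for all }y\in\mathbb R^P_{\ge0}.
\end{equation}
A \emph{Nash portioning} maximizes $\sum_i\log u_i(x)$. It is $1$-fair, because the derivative of this objective in the direction from $x$ to the unit vector of $c$ is $\sum_{i\in N_c}1/u_i(x)-n$. The following lemma is the usual argument for the fairness of Nash portioning \citep{FGM16,ABM19}.

\begin{lemma}\label{lem:fair}
An $\alpha$-fair portioning is in the $\alpha$-core and satisfies $\alpha$-average fair share. If $W/k$ is $\alpha$-fair, then the committee $W$ is in the $\alpha$-core.
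\end{lemma}
\begin{proof}
If $S$ blocks $x$ with $y$, then \eqref{eq:vi} gives $\alpha|S|<\sum_{i\in S}u_i(y)/u_i(x)\le\alpha n|y|\le\alpha|S|$, which is impossible. For committees, take $x=W/k$ and $y=T/k$. For a cohesive group $S$, the average utility is at least the harmonic mean of the utilities, which is at least $|S|/(\alpha n)$.
\end{proof}

\section{Representation Axioms That Force Monotonicity Violations}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, there are a profile $A$, a party $p$, a $p$-improvement $A'$ of $A$ that changes at most $\varepsilon n$ ballots, and constants $\alpha>1$ and $k_0$ with the following properties.
\begin{enumerate}
\item If $x$ and $x'$ are portionings in the $\alpha$-cores of $A$ and $A'$, respectively, then
\[x(p)\ge\tfrac23-\varepsilon\qquad\text{and}\qquad x'(p)\le\tfrac13+\varepsilon.\]
\item If $W$ and $W'$ are committees of size $k\ge k_0$ in the $\alpha$-cores of $A$ and $A'$, respectively, then
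\[W(p)\ge(\tfrac23-\varepsilon)k\qquad\text{and}\qquad W'(p)\le(\tfrac13+\varepsilon)k.\]
\end{enumerate}
In particular, no party-approval rule and no portioning method is both core stable and party monotone.
\end{theorem}

\subsection{Preliminaries}

We handle both parts of the theorem through a single relaxation of the core. Call a portioning $x$ \emph{$\gamma$-stable} if, for all $S\subseteq N$ and $y\in\mathbb R^P_{\ge0}$,
\[
u_i(y)\ge u_i(x)\text{ for all }i\in S\quad\Longrightarrow\quad|y|\ge|S|/n-\gamma.
\]
In words, no group can reproduce its current utilities with much less than its proportional share.

\begin{lemma}\label{lem:stable}
Let $\gamma\ge0$. A portioning in the $(1+\gamma)$-core is $\gamma$-stable. If a committee $W$ of size $k$ is in the $(1+\gamma)$-core, then $W/k$ is $(\gamma+m/k)$-stable.
\end{lemma}
\begin{proof}
Let $S$ be nonempty and let $u_i(y)\ge u_i(x)$ for all $i\in S$. If $(1+\gamma)|y|<|S|/n$, then $S$ blocks $x$ with the vector obtained by slightly increasing every entry of $(1+\gamma)y$. Hence $|y|\ge|S|/((1+\gamma)n)\ge|S|/n-\gamma$.

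For $x=W/k$, define $T(c)=\lfloor(1+\gamma)k\,y(c)\rfloor+1$ for all $c$. Then $u_i(T)>(1+\gamma)u_i(W)$ for all $i\in S$, and so $|T|\ge q(S)+1>k|S|/n$. Since $|T|\le(1+\gamma)k|y|+m$, we obtain $(1+\gamma)|y|\ge|S|/n-m/k$, which implies $|y|\ge|S|/n-m/k-\gamma$.
\end{proof}

\subsection{The Two Profiles}

Fix an integer $s\ge2$, put $d=2s-1$, and let $L\ge d$. The electorate consists of \emph{blocs} of voters with identical ballots, where a bloc of \emph{mass} $w$ has $wdL$ members. There are
\begin{itemize}
\item two blocs $U_1,U_2$, each of mass $s-1$;
\item $L$ blocs $V_1,\dots,V_L$, each of mass $s/L$; and
\item $L$ blocs $Z_1,\dots,Z_L$, each of mass $s/(dL)$.
\end{itemize}
The total mass is $M=2(s-1)+s+s/d$. The parties and their supporters in profile $A$ are as follows.
\begin{itemize}
\item Party $p$ is approved by $U_1$ and $U_2$.
\item For each $a\in\{1,2\}$ and each $J\subseteq[L]$ with $|J|=s$, the party $(U_a,J)$ is approved by $U_a$ and by the blocs $V_j$ with $j\in J$.
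\item For each $\ell\in[L]$ and each $J\subseteq[L]$ with $|J|=d$, the party $(Z_\ell,J)$ is approved by $Z_\ell$ and by the blocs $V_j$ with $j\in J$.
\end{itemize}
We call the last two kinds \emph{$U$-parties} and \emph{$Z$-parties}. In profile $A'$, all voters in $Z_1,\dots,Z_L$ additionally approve $p$.

To see the idea, compare two ways of using two seats. Giving them to one $U$-party for each $a$ serves both $U$-blocs and $2s$ of the $V$-blocs. Giving them to $p$ and to a $Z$-party serves both $U$-blocs, only $2s-1$ of the $V$-blocs, and one $Z$-bloc. In $A$, the $Z$-voters have just enough weight to pay for this shortfall, and the second option prevails. In $A'$, nearly all of their utility comes from $p$, so they no longer defend the $Z$-parties. The two $U$-blocs then compete for the $V$-voters as partners, and seats move from $p$ to the $U$-parties.

We analyze the profiles in the limit $L\to\infty$, with $s$ fixed. Choose one of $A$ and $A'$, and suppose that for infinitely many $L$ we are given a $(1/L)$-stable portioning for this profile. Scale these portionings to have total $M$. After passing to a subsequence, we may assume that the share of $p$ converges to some $X$, the total share of the parties $(U_a,\cdot)$ to some $R_a$, and the total share of the $Z$-parties to some $Q$. We call $(X,R_1,R_2,Q)$ a \emph{stable limit} for the chosen profile, and write
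\[
R=R_1+R_2,\qquad z=\frac ds\,Q,\qquad\lambda=R+z,\qquad \upsilon_a=X+R_a .
\]
Thus $X+R+Q=M$. In the limit, $\upsilon_a$ is the utility of $U_a$, and $s\lambda$ is the sum of the utilities of the $L$ blocs $V_j$.

The next lemma records what stability requires of a group consisting of some of the $U$-blocs, the poorest $\theta$-fraction of the $V$-blocs, and either none or almost all of the $Z$-blocs. We prove it in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
Let $(X,R_1,R_2,Q)$ be a stable limit. Let $I\subseteq\{1,2\}$, $\theta\in[0,1]$, and $\beta\in\{0,1\}$. Suppose that $\bar X,\bar R_1,\bar R_2,\bar Q\ge0$ satisfy
\begin{enumerate}
\item[(a)] $\bar X+\bar R_a\ge \upsilon_a$ for all $a\in I$;
\item[(b)] $\bar R_1+\bar R_2+\frac ds\bar Q\ge\theta\lambda$; and
\item[(c)] if $\beta=1$, then $\bar Q\ge Q$ in the case of profile $A$, and $\bar X\ge X$ in the case of profile $A'$.
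\end{enumerate}
Then $\bar X+\bar R_1+\bar R_2+\bar Q\ge(s-1)|I|+s\theta+\frac sd\beta$.
\end{lemma}

\subsection{Core Stability Rules Out Monotonicity}

When we apply Lemma~\ref{lem:limit}, parameters that we do not mention are zero or empty. We begin with three facts that hold for both profiles. Since $R+Q=\lambda-\frac{s-1}dz$, we have
\begin{equation}\label{eq:budget}
X=M-\lambda+\frac{s-1}{d}\,z .
\end{equation}
Taking $\theta=1$ and $\bar Q=s\lambda/d$ gives
\begin{equation}\label{eq:V}
\lambda\ge d .
\end{equation}
Taking $I=\{a\}$, $\theta=\min\{1,\upsilon_a/\lambda\}$, and $\bar R_a=\upsilon_a$ gives
\begin{equation}\label{eq:U}
\upsilon_a\ge(s-1)+s\min\{1,\upsilon_a/\lambda\}\qquad\text{for }a=1,2.
\end{equation}

\begin{lemma}\label{lem:before}
Every stable limit for $A$ has $X=2s-2$.
\end{lemma}
\begin{proof}
Taking $\theta=z/\lambda$, $\beta=1$, and $\bar Q=Q$ gives
\begin{equation}\label{eq:Z}
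Q\ge\frac{sz}\lambda+\frac sd,\qquad\text{or equivalently,}\qquad z\Big(1-\frac d\lambda\Big)\ge1 .
\end{equation}
As $z\le\lambda$, it follows that $\lambda\ge d+1=2s$. If $\lambda=2s$, then \eqref{eq:Z} forces $z=2s$, and \eqref{eq:budget} yields $X=2s-2$.

Assume for a contradiction that $\lambda=2s+t$ with $t>0$. By symmetry, we may assume $R_1\ge R_2$. Taking $I=\{1,2\}$, $\theta=(R_1-R_2)/\lambda$, $\bar X=X+R_2$, and $\bar R_1=R_1-R_2$ gives
\begin{equation}\label{eq:UU}
X+R_1\ge2(s-1)+\frac{s(R_1-R_2)}\lambda .
\end{equation}
Adding \eqref{eq:UU} to the first form of \eqref{eq:Z}, we get $M-R_2\ge M-2sR_2/\lambda$. Because $\lambda>2s$, this implies that $R_2=0$ and that both inequalities we added are equalities. In particular, $z=1/(1-d/\lambda)<2s$, and so \eqref{eq:budget} gives $X<2s-2-t$.

Now $\upsilon_2=X<\lambda$, so \eqref{eq:U} reads $X\ge(s-1)+sX/\lambda$. Hence $X>0$, and dividing by $X$ gives
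\[
1\ \ge\ \frac{s-1}X+\frac s\lambda\ >\ \frac{s-1}{2s-2-t}+\frac s{2s+t}
\ =\ 1+\frac t2\Big(\frac1{2s-2-t}-\frac1{2s+t}\Big)\ >\ 1,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:after}
Every stable limit for $A'$ has $X\le s$.
\end{lemma}
\begin{proof}
Consider the group that abandons the $Z$-parties together with a corresponding fraction of the $V$-blocs. That is, take $I=\{1,2\}$, $\theta=R/\lambda$, $\beta=1$, $\bar X=X$, and $\bar R_a=R_a$ for both $a$. We obtain
\[
M-Q=X+R\ \ge\ 2(s-1)+\frac{sR}\lambda+\frac sd=M-\frac{sz}\lambda .
\]
Since $Q=sz/d$, this says that $z/d\le z/\lambda$. In view of \eqref{eq:V}, either $z=0$ or $\lambda=d$.

We claim that $z\le1$, for which it remains to consider the case $\lambda=d$. If $\upsilon_a<d$, then \eqref{eq:U} gives $\upsilon_a(1-s/d)\ge s-1$, which simplifies to $\upsilon_a\ge d$. So $\upsilon_a\ge d$ must hold for both $a$. Using $R=d-z$, \eqref{eq:budget}, and $M-d=s-1+s/d$, we find
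\[
2d\ \le\ \upsilon_1+\upsilon_2=2X+R=2d+\frac{1-z}d ,
\]
which proves the claim. Finally, \eqref{eq:budget} with $\lambda\ge d$ and $z\le1$ gives $X\le s-1+\frac sd+\frac{s-1}d=s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $M=3s+O(1)$, we can fix $s$ so large that
\[
\frac{2s-2}M>\frac23-\varepsilon,\qquad\frac sM<\frac13+\varepsilon,\qquad\frac s{dM}\le\varepsilon .
\]
The last quantity is the fraction of voters whose ballots change. For all sufficiently large $L$, every $(1/L)$-stable portioning for $A$ gives $p$ at least $\frac23-\varepsilon$. Otherwise, there would be counterexamples for infinitely many $L$, and they would yield a stable limit contradicting Lemma~\ref{lem:before}. Likewise, by Lemma~\ref{lem:after}, for all sufficiently large $L$ every $(1/L)$-stable portioning for $A'$ gives $p$ at most $\frac13+\varepsilon$. Fix an $L$ for which both statements hold. By Lemma~\ref{lem:stable}, the theorem follows with $\alpha=1+1/(2L)$ and $k_0=2mL$.
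\end{proof}

\begin{remark}
The bounds apply to all core-stable outcomes of the two profiles. The conflict therefore cannot be avoided by reporting ties, by treating voters or parties asymmetrically, or by randomizing over core-stable committees and requiring monotonicity only in expectation.
\end{remark}

\subsection{Average Fair Share Rules Out Monotonicity}

Besides core stability, PAV guarantees every cohesive group $S$ an average utility of at least $q(S)-1$ \citep{AEH18}. This is a discrete version of average fair share, and it also conflicts with monotonicity.

\begin{theorem}\label{thm:afs}
Let $n=300$ and $m=8$. No monotone portioning method satisfies average fair share. For $k\ge40\,000$, no monotone party-approval rule guarantees every cohesive group $S$ an average utility of at least $q(S)-1$.
\end{theorem}
\begin{proof}
The parties are $p$, $a_1,\dots,a_5$, and $b_1,b_2$, where the indices of the $a_j$ are read modulo $5$. The profile $A$ consists of the ballots
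\begin{align*}
&20\times\{p,a_j\}\ \text{ for each }j, && 19\times\{a_j,a_{j+1},b_\ell\}\ \text{ for each }j\text{ and }\ell,\\
&1\times(\{a_1,\dots,a_5\}\setminus\{a_j\})\ \text{ for each }j, && 5\times\{b_1,b_2\}.
\end{align*}
Each party has exactly $100$ supporters. In $A'$, the five voters with ballot $\{b_1,b_2\}$ add $p$.

Let $\gamma=1/20\,000$, and let $x$ be a portioning that gives every cohesive group $S$ average utility at least $|S|/n-\gamma$. This covers both parts of the theorem: for committees, take $x=W/k$ and note that $q(S)-1\ge k|S|/n-2$. Write $X=x(p)$, $R=\sum_jx(a_j)$, and $Q=1-X-R$. In $A$, the total utilities of the four kinds of voters are $100X+20R$, $76R+95Q$, $4R$, and $5Q$.

For profile $A$, we apply the guarantee to $N_p$, and we add up the guarantees for $N_{b_1}$ and $N_{b_2}$:
\[
100X+20R\ge100(\tfrac13-\gamma),\qquad76R+105Q\ge200(\tfrac13-\gamma).
\]
After substituting for $Q$, adding $29$ times the first inequality to $20$ times the second eliminates $R$ and gives $800X\ge200-6900\gamma$. Thus $X\ge\frac14-9\gamma$.

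For profile $A'$, we apply the guarantee to the $105$ supporters of $p$, and we add up the guarantees for $N_{a_1},\dots,N_{a_5}$:
\[
105X+20R+5Q\ge105(\tfrac7{20}-\gamma),\qquad100X+188R+190Q\ge500(\tfrac13-\gamma).
\]
Adding $2$ times the first inequality to $15$ times the second gives $1150X\le286.5+7710\gamma$. Thus $X\le\frac14-\frac1{1150}+7\gamma$. Since $16\gamma<\frac1{1150}$, party $p$ receives strictly less in $A'$ than in $A$.
\end{proof}

\section{Nash Portioning and PAV Limit the Loss to One Half}

We now show that the factor of two in Theorem~\ref{thm:main} cannot be improved. The proofs add up the optimality conditions of the two profiles and bound the contribution of each voter. For the voters whose ballots change, we use that all $v>0$ and $v',\xi,\xi'\ge0$ with $v'+\xi'>0$ satisfy
\begin{equation}\label{eq:key}
\frac{v'}v+\frac{v+\xi}{v'+\xi'}
=2+\frac{(v-v')^2+v'\xi'}{v(v'+\xi')}+\frac{\xi-2\xi'}{v'+\xi'}
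\ \ge\ 2+\frac{\xi-2\xi'}{v'+\xi'} .
\end{equation}

For use in the next section, the first theorem permits empty ballots. A Nash portioning of such a profile is a Nash portioning for the voters whose ballots are nonempty.

\begin{theorem}\label{thm:nash}
Let $A$ be a profile in which some, but not all, ballots may be empty, and let $A'$ be a $p$-improvement of $A$. If $x$ and $x'$ are Nash portionings of $A$ and $A'$, then $x'(p)\ge x(p)/2$.
\end{theorem}
\begin{proof}
Write $\xi=x(p)$ and $\xi'=x'(p)$, and assume for a contradiction that $\xi>2\xi'$. Let $D$ be the set of voters who add $p$, let $N^+$ be the set of voters with nonempty ballots in $A$, and let $D_0=D\setminus N^+$. Applying \eqref{eq:vi} with $\alpha=1$ in both profiles gives
\begin{equation}\label{eq:sum}
\sum_{i\in N^+}\Big(\frac{u_i(x')}{u_i(x)}+\frac{u_i'(x)}{u_i'(x')}\Big)+\sum_{i\in D_0}\frac{u_i'(x)}{u_i'(x')}\ \le\ 2|N^+|+|D_0| .
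\end{equation}
A voter in $N^+\setminus D$ contributes a positive number plus its reciprocal, hence at least $2$. A voter in $N^+\cap D$ contributes more than $2$, by \eqref{eq:key} with $v=u_i(x)$ and $v'=u_i(x')$. A voter in $D_0$ contributes $\xi/\xi'>1$. Since $D\neq\emptyset$, this contradicts \eqref{eq:sum}.
\end{proof}

The bound does not depend on how many voters add $p$. Hence the losses from successive $p$-improvements cannot accumulate beyond one half.

PAV selects a committee $W$ of size $k$ that maximizes $\sum_i\sum_{t=1}^{u_i(W)}1/t$. Such a committee satisfies
\begin{equation}\label{eq:pav}
\sum_{i\in N_c}\frac1{u_i(W)+1}\le\frac n{k+1}\qquad\text{for all }c\in P.
\end{equation}
This is the swap argument of \citet{BGPSW}. The left side is the gain in score from an extra seat for $c$. In the enlarged committee, the losses from removing each single seat sum to at most $n$, so one of the $k+1$ seats can be removed at a loss of at most $n/(k+1)$.

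\begin{theorem}\label{thm:pav}
Let $A'$ be a $p$-improvement of $A$ in which the voters in $D$ add $p$. If $W$ and $W'$ are PAV committees of size $k$ for $A$ and $A'$, then
\[
W'(p)\ge\frac{W(p)}2-\frac{(m-1)\,n}{|D|}.
\]
\end{theorem}
\begin{proof}
Write $\xi=W(p)$ and $\xi'=W'(p)$; we may assume $\xi>2\xi'$. As ballots are nonempty, $u_i(W')+1\le\sum_{c\in A_i}(W'(c)+1)$. So multiplying \eqref{eq:pav} by $W'(c)+1$ and summing over $c$ gives $\sum_i\frac{u_i(W')+1}{u_i(W)+1}\le\frac{n(k+m)}{k+1}$. Adding the same inequality with the roles of the two profiles exchanged, we get
\[
\sum_{i\in N}\Big(\frac{u_i(W')+1}{u_i(W)+1}+\frac{u'_i(W)+1}{u'_i(W')+1}\Big)\le2n+\frac{2n(m-1)}{k+1}.
\]
Each voter outside $D$ contributes at least $2$. For $i\in D$, apply \eqref{eq:key} with $v=u_i(W)+1$ and $v'=u_i(W')+1$. Since $v'+\xi'\le k+1$, this voter contributes at least $2+(\xi-2\xi')/(k+1)$. Hence $|D|(\xi-2\xi')\le2n(m-1)$.
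\end{proof}

The additive term is independent of $k$. Because Nash portioning and PAV are core stable, no pair of profiles can force a ratio larger than two, either for portionings or for committees as $k\to\infty$.

\section{Constructing Monotone Rules via Portioning}

We now insist on monotonicity and ask how much proportionality remains attainable. We first relax the core by a constant factor, and then replace it with EJR.

\subsection{Preliminaries}

In this subsection, profiles may contain empty ballots. For each profile $B$, fix a Nash portioning $\nu(B)$, and put $\nu(B)=0$ if all ballots are empty. For a party $c$, define
\[
h(B)(c)=\max\big\{\nu(B^-)(c)\ :\ B^-=B\ \text{ or }\ B\text{ is a $c$-improvement of }B^-\big\}.
\]
This is the largest Nash share that $c$ could obtain by turning away some of its supporters.

\begin{lemma}\label{lem:hull}
For all $B$ and $c$, we have $\nu(B)(c)\le h(B)(c)\le1$ and $|h(B)|\le2$. If $B'$ is a $p$-improvement of $B$, then $h(B')(p)\ge h(B)(p)$.
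\end{lemma}
\begin{proof}
The first two inequalities are immediate. Theorem~\ref{thm:nash} gives $h(B)(c)\le2\nu(B)(c)$ for every $c$, so $|h(B)|\le2$. Every profile $B^-$ that occurs in the maximum defining $h(B)(p)$ also occurs in the maximum defining $h(B')(p)$.
\end{proof}

Thus $h/2$ is monotone and gives every party at least half of its Nash share. However, it may leave part of the resource unassigned, and rescaling it could destroy monotonicity. We instead hand the remainder to a party whose approvals are ignored in the computation, just as an excluded agent can absorb surplus payments in mechanism design \citep[e.g.,][]{Falt04}. For $o\in P$, let $A^{-o}$ be the profile over $P\setminus\{o\}$ obtained by deleting $o$ from every ballot. We regard $\nu(A^{-o})$ as a vector over $P$ whose entry for $o$ is zero. The supporters of any other party have nonempty ballots in $A^{-o}$, so
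\begin{equation}\label{eq:minus}
\sum_{i\in N_c}\frac1{u_i(\nu(A^{-o}))}\le n\qquad\text{for all }c\neq o .
\end{equation}

\subsection{Monotone Rules That Approximate the Core}

\begin{theorem}\label{thm:approx}
Let $m\ge2$.
\begin{enumerate}
\item There is a monotone portioning method whose outcome is always in the $\alpha$-core and satisfies $\alpha$-average fair share, for $\alpha=2m/(m-1)$.
\item For every $k>m$, there is a monotone party-approval rule whose outcome is always in the $\alpha$-core, for $\alpha=3k/(k-m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, define for each $o\in P$ a method $f^o$ that gives $h(A^{-o})(c)/2$ to every party $c\ne o$ and the remainder to $o$. By Lemma~\ref{lem:hull}, the remainder is nonnegative, and no party $c\ne o$ loses from a $c$-improvement. An $o$-improvement does not change the outcome. So each $f^o$ is monotone, and so is their average $f=\frac1m\sum_{o\in P}f^o$.

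Let $x=f(A)$ and $c\in P$. For $i\in N_c$, we have $u_i(x)\ge\frac1{2m}\sum_{o\ne c}u_i(\nu(A^{-o}))>0$. By the inequality between the arithmetic and the harmonic mean, and by \eqref{eq:minus},
\[
\sum_{i\in N_c}\frac1{u_i(x)}\le\frac{2m}{(m-1)^2}\sum_{o\ne c}\sum_{i\in N_c}\frac1{u_i(\nu(A^{-o}))}\le\frac{2m}{m-1}\,n .
\]
Hence $x$ is $\alpha$-fair, and Lemma~\ref{lem:fair} applies.

For the second part, let $\kappa=\lceil(k-m)/3\rceil$, so that $\kappa\ge1$ and $3\kappa\le k-m+2$. Given $A$, let $o$ be a party with the most supporters, breaking ties by a fixed order. Set
\[
W(c)=\big\lceil\kappa\cdot h(A^{-o})(c)\big\rceil\quad\text{for }c\ne o,
\]
and give all other seats to $o$. By Lemma~\ref{lem:hull}, each party $c\ne o$ receives at most $\kappa$ seats, and together these parties receive fewer than $2\kappa+m-1$ seats. Therefore $W(o)\ge k-(2\kappa+m-2)\ge\kappa$.

To check monotonicity, let $W'$ be the outcome after a $p$-improvement. If $p=o$, then $p$ still has the most supporters and $W'=W$. If $p\ne o$, then the excluded party in the new profile is either $o$ or $p$. In the former case, $W'(p)\ge W(p)$ by Lemma~\ref{lem:hull}. In the latter case, $W'(p)\ge\kappa\ge W(p)$.

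Finally, $\sum_{i\in N_c}1/u_i(W)\le n/\kappa$ for every party $c$. For $c\ne o$, this follows from $W\ge\kappa\,\nu(A^{-o})$ and \eqref{eq:minus}. For $c=o$, it follows from $W(o)\ge\kappa$. So $W/k$ is $(k/\kappa)$-fair with $k/\kappa\le3k/(k-m)$, and Lemma~\ref{lem:fair} applies again.
\end{proof}

\subsection{A Monotone Rule That Satisfies EJR}

\emph{Majoritarian portioning} repeatedly selects a party that is approved by the largest number of unassigned voters, and assigns these voters to it. \citet{BGPSW} obtain EJR by applying D'Hondt to the resulting vote counts. Although both steps are monotone in their own settings, their composition is not.

\begin{example}
Let $k=3$ and consider the ballots
\[
7\times\{p\},\quad2\times\{a\},\quad2\times\{a,b\},\quad2\times\{a,c\},\quad3\times\{b\},\quad3\times\{c\}.
\]
The parties $p,a,b,c$ are assigned $7,6,3,3$ voters. The three largest D'Hondt quotients are $7$, $6$, and $7/2$, so $p$ wins two seats. If the two voters with ballot $\{a\}$ add $p$, the counts become $9,0,5,5$. The largest quotients are now $9$, $5$, and $5$, so $p$ wins one seat. \qed
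\end{example}

The new approvals rearranged the parties selected after $p$. We avoid this effect by fixing each party's seats at the moment it is selected.

\begin{theorem}\label{thm:ejr}
There is a polynomial-time party-approval rule that is party monotone and satisfies EJR for all committee sizes.
\end{theorem}
\begin{proof}
Parties without supporters receive no seats and are discarded; let $m$ denote the number of remaining parties. Run majoritarian portioning with a fixed tie-breaking order, and continue until every party has been selected once. Let $p_1,\dots,p_m$ be the order of selection, let $n_j$ be the number of voters assigned to $p_j$, and put $g_j=\lfloor kn_j/n\rfloor$. The sequence $(n_j)$, and hence $(g_j)$, is nonincreasing. Starting with $k_1=k$, set
\[
W(p_j)=\max\Big\{g_j,\ \Big\lceil\frac{k_j}{m-j+1}\Big\rceil\Big\},\qquad k_{j+1}=k_j-W(p_j).
\]
This takes polynomial time.

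\emph{The committee has size $k$.} We show by induction that $k_j\ge\sum_{\ell\ge j}g_\ell$. This holds for $j=1$, and it is clearly preserved if $W(p_j)=g_j$. Otherwise, $w=W(p_j)$ satisfies $w-1\ge g_j$ and $k_j\ge(m-j+1)(w-1)+1$. Then $k_{j+1}\ge(m-j)(w-1)\ge\sum_{\ell>j}g_\ell$. In particular $k_m\ge g_m$, so $W(p_m)=k_m$ and $|W|=k$.

\emph{The committee satisfies EJR.} Here we follow \citet{BGPSW}. Let $S$ be cohesive, and let $j$ be the first round in which some $i\in S$ is assigned. At the start of this round, all of $S$ is unassigned and approves a common party, which cannot have been selected yet. So $n_j\ge|S|$ and $u_i(W)\ge g_j\ge q(S)$.

\emph{The rule is monotone.} First, $W(p_1)\ge\dots\ge W(p_m)$. Indeed, $g_{j+1}\le g_j\le W(p_j)$, and $k_j\le(m-j+1)W(p_j)$ implies $k_{j+1}\le(m-j)W(p_j)$. Now let $W'$ be the outcome after a $p$-improvement. If $p$ had no supporters before, there is nothing to show. Otherwise, the set of discarded parties is unchanged, and $p=p_j$ for some $j$. The new run agrees with the old one until it selects $p$, which it does in some round $j'\le j$. In that round, $k_{j'}$ seats remain, as before, and $p$ is assigned at least $n_{j'}$ voters. Hence $W'(p)\ge W(p_{j'})\ge W(p_j)=W(p)$.
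\end{proof}

\section{Discussion}

Party monotonicity separates the two main representation axioms of approval-based apportionment. It is compatible with EJR but not with the core. For large committees, the worst relative loss that the core forces on a party is one half, and PAV does no worse. In this sense, PAV's violations of monotonicity are no larger than core stability requires.

Several quantitative questions remain. The profiles in Theorem~\ref{thm:main} are large, and we do not know how few parties and seats suffice for the incompatibility. The best core approximation attainable by a monotone portioning method is bounded away from $1$ and is at most $2+o(1)$ as $m\to\infty$, but its value is open. We also do not know whether a monotone rule can achieve a constant factor in polynomial time, or when there are fewer seats than parties.

Finally, the rule in Theorem~\ref{thm:ejr} spreads spare seats evenly over the smaller parties, and it does not reduce to D'Hondt when all ballots are singletons. For use in practice, the most interesting question is whether a single rule can satisfy EJR while being monotone both in a party's support and in the number of seats.

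\appendix
\section{Omitted Proof: Lemma~\ref{lem:limit}}\label{app:limit}

Let $x^L$ be the portionings that define the stable limit, scaled so that $|x^L|=M$. On this scale, stability says that if a vector $y$ gives every member of a group at least her utility under $x^L$, then $|y|$ is at least the mass of the group minus $M/L$. We construct such a group and such a vector for all large $L$ in the sequence.

\paragraph{The group.}
Let $v_j$ be the utility of $V_j$ under $x^L$, and let $t_\ell$ be the total share of the parties $(Z_\ell,\cdot)$. Then $\sum_jv_j\le dM$ and $\sum_\ell t_\ell\le M$, and these two sums converge to $s\lambda$ and $Q$, respectively. Call $V_j$ \emph{rich} if $v_j>L^{-1/2}$, and call $Z_\ell$ \emph{rich} if $t_\ell>L^{-1/2}$. There are at most $(d+1)M\sqrt L$ rich blocs, so their total mass tends to $0$.

The group $S$ consists of the blocs $U_a$ with $a\in I$, the non-rich blocs among the $\lfloor\theta L\rfloor$ blocs $V_j$ with the smallest utilities, and, if $\beta=1$, all non-rich $Z$-blocs. Its mass converges to $(s-1)|I|+s\theta+\frac sd\beta$. Put $\tilde v_j=v_j$ if $V_j$ belongs to $S$, and $\tilde v_j=0$ otherwise. Then $\tilde v_j\le L^{-1/2}$ for all $j$, and $\sum_j\tilde v_j\le\theta\sum_jv_j$.

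\paragraph{The vector.}
Fix $\eta>0$, and obtain $\hat X,\hat R_1,\hat R_2,\hat Q$ by adding $\eta$ to each of $\bar X,\bar R_1,\bar R_2,\bar Q$. Let $\Lambda=s(\hat R_1+\hat R_2)+d\hat Q$. This is a positive number independent of $L$, and $\Lambda>\theta s\lambda$ by~(b). Hence $\sum_j\tilde v_j\le\Lambda$ for large $L$, and
\[
\pi_j=\frac{\tilde v_j}\Lambda+\frac1L\Big(1-\frac{\sum_{j'}\tilde v_{j'}}\Lambda\Big)
\]
defines a probability vector on $[L]$. For large $L$, it satisfies $\pi_j\le L^{-1/2}/\Lambda+1/L\le1/d$ for all~$j$.

A vector in $[0,1]^L$ with integer sum is a convex combination of $0/1$ vectors with the same sum. Applying this to $s\pi$ and to $d\pi$, we obtain probability distributions $\mu_s$ on the $s$-element subsets and $\mu_d$ on the $d$-element subsets of $[L]$ that include each $j$ with probability $s\pi_j$ and $d\pi_j$, respectively.

We also choose a probability vector $\sigma$ on $[L]$. In the case of profile $A$ with $\beta=1$, condition~(c) gives $\hat Q>Q$, so for large $L$ we can choose $\sigma$ with $\sigma_\ell\hat Q\ge t_\ell$ for all $\ell$. In all other cases, $\sigma$ is arbitrary. Define
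\[
y(p)=\hat X,\qquad y(U_a,J)=\hat R_a\,\mu_s(J),\qquad y(Z_\ell,J)=\hat Q\,\sigma_\ell\,\mu_d(J).
\]

\paragraph{Comparing utilities.}
For large $L$, no member of $S$ is worse off under $y$ than under $x^L$:
\begin{itemize}
\item A bloc $U_a$ with $a\in I$ receives $\hat X+\hat R_a\ge \upsilon_a+2\eta$ by~(a), while its utility under $x^L$ converges to $\upsilon_a$.
\item A bloc $V_j$ in $S$ receives $\pi_j\Lambda\ge v_j$.
\item In profile $A$, a bloc $Z_\ell$ in $S$ receives $\sigma_\ell\hat Q\ge t_\ell$, and $t_\ell$ is its utility under $x^L$.
\item In profile $A'$, a bloc $Z_\ell$ in $S$ receives at least $\hat X\ge X+\eta$ by~(c). Since the bloc is not rich, its utility under $x^L$ is at most $x^L(p)+L^{-1/2}$, which converges to $X$.
\end{itemize}
By stability, $|y|=\bar X+\bar R_1+\bar R_2+\bar Q+4\eta$ is at least the mass of $S$ minus $M/L$. Letting $L\to\infty$ and then $\eta\to0$ proves the lemma. \qed

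\end{document}
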